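# A Short Proof that Linear SVMs Train in Linear Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Cutting-Plane Algorithm of Joachims trains a linear Support Vector Machine (SVM) on $n$ examples with $s$ non-zero features on average in time $O(sn)$ for classification and $O(sn\log n)$ for ordinal regression. The substance of this theorem is a bound on the number of iterations that depends neither on $n$ nor on the dimension. We derive this bound from two linear inequalities and one completed square. The idea is to measure progress by the SVM objective with a slightly higher price on the slack variable. The argument needs no dual program, line search, case distinction, subgradient inequality, or recurrence, and it recovers the original constants.

**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Support Vector Machines, Cutting Planes, Iteration Complexity, Ordinal Regression

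## 1. INTRODUCTION

On large sparse datasets, a learning algorithm can afford only a limited number of passes through the examples. Joachims [4] proved that a cutting-plane method [6] needs only a constant number to train a linear SVM. The constant is $\max\{2/\epsilon,\ 8CR^2/\epsilon^2\}$, where $\epsilon$ is the precision, $C$ is the regularization parameter, and $R$ bounds the norm of the examples.

Existing proofs of such bounds take one of two routes. The original proof imports an estimate for a line search in the dual program [15], and its successors [13, 5, 14, 7] also work in the dual. The literature on bundle methods [11, 10, 12] stays in the primal. It uses the Lipschitz continuity of the loss to show that a large constraint violation implies a long step of the weight vector.

Both routes have to deal with the same obstacle: a violated constraint can be repaired by moving the weight vector or by raising the slack, and the objective responds differently to the two. In this paper, we remove the obstacle by changing the measure of progress. While the algorithm minimizes $\frac12\|\mathbf w\|^2+C\xi$, we follow

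$$\tfrac12\|\mathbf w\|^2+(C+\eta)\,\xi$$

for a suitable $\eta>0$. This has three benefits. First, a single identity shows that the quantity grows by a fixed amount, however the constraint is repaired. Second, the argument never mentions the loss function, and it applies to any sufficiently violated constraint. Third, a weighted sum of the same identity gives the sharper $O(1/\epsilon)$ rate known from later work.

The new argument is the proof of Lemma 2. The formulations, the algorithms, and the routine facts about them are from [4]. We prove these facts as well, so that no outside result is needed.

## 2. STRUCTURAL SVMS

We begin with the optimization problems. The training sample is $(\mathbf x_1,y_1),\dots,(\mathbf x_n,y_n)$ with $\mathbf x_i\in\mathbb R^N$, and $s\ge1$ bounds the average number of non-zero features. As in [4], arithmetic operations have unit cost and $N\le sn$, since features that never occur can be dropped.

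### 2.1 Classification

For labels $y_i\in\{-1,+1\}$, put $m=n$ and $\mathbf z_i=y_i\mathbf x_i$. Let $R>0$ be an upper bound on all $\|\mathbf z_k\|$, and let $C>0$.

**OP 1.** (SVM)

$$\min_{\mathbf w}\ \tfrac12\|\mathbf w\|^2+C\,L(\mathbf w),\qquad L(\mathbf w)=\frac1m\sum_{k=1}^m\max\{0,\ 1-\mathbf w^T\mathbf z_k\}$$

For $\mathbf c\in\{0,1\}^m$, define $\mathbf a_{\mathbf c}=\frac1m\sum_k c_k\mathbf z_k$ and $b_{\mathbf c}=\frac1m\sum_k c_k$.

**OP 2.** (Structural SVM)

$$\min_{\mathbf w,\ \xi\ge0}\ J(\mathbf w,\xi)=\tfrac12\|\mathbf w\|^2+C\xi\qquad\text{s.t.}\quad\forall\mathbf c\in\{0,1\}^m:\ \ \mathbf a_{\mathbf c}^T\mathbf w+\xi\ge b_{\mathbf c}$$

Our iteration bound will use only two properties of these constraints:

$$\|\mathbf a_{\mathbf c}\|\le R,\qquad b_{\mathbf c}\le1.\tag{1}$$

**Theorem 1.** *For every $\mathbf w$, the maximum of $b_{\mathbf c}-\mathbf a_{\mathbf c}^T\mathbf w$ over $\mathbf c$ equals $L(\mathbf w)$. It is attained by setting $c_k=1$ exactly when $\mathbf w^T\mathbf z_k<1$. Hence OP1 and OP2 have the same optimal $\mathbf w$ and the same optimal value $J^*$.*

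*Proof.* Maximize $b_{\mathbf c}-\mathbf a_{\mathbf c}^T\mathbf w=\frac1m\sum_k c_k(1-\mathbf w^T\mathbf z_k)$ term by term. It follows that the least $\xi$ feasible for $\mathbf w$ in OP2 is $L(\mathbf w)$. $\square$

### 2.2 Ordinal Regression

Now the labels are ranks $y_i\in\{1,\dots,K\}$, not all equal. Let $\mathcal P=\{(i,j):y_i>y_j\}$ and $m=|\mathcal P|$. The ordinal regression SVM [3] is OP1 for the $m$ vectors $\mathbf z_{ij}=\mathbf x_i-\mathbf x_j$ with $(i,j)\in\mathcal P$. So OP2, the bounds (1), and Theorem 1 apply unchanged for any positive $R\ge2\max_i\|\mathbf x_i\|$.

## 3. CUTTING-PLANE ALGORITHM

The algorithm solves OP2 over a growing working set $\mathcal W$ of constraints. We check its correctness, bound the cost of one iteration, and then count the iterations.

### 3.1 Classification

**Algorithm 1** (from [4]) for classification.

1. Input: the sample, $C>0$, $\epsilon>0$
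2. $\mathcal W\leftarrow\emptyset$
3. **repeat**
4. $\quad(\mathbf w,\xi)\leftarrow\operatorname{argmin}J$ subject to $\xi\ge0$ and $\mathbf a_{\mathbf c}^T\mathbf w+\xi\ge b_{\mathbf c}$ for all $\mathbf c\in\mathcal W$
5. $\quad$for all $k$: $c_k\leftarrow1$ if $\mathbf w^T\mathbf z_k<1$, and $c_k\leftarrow0$ otherwise
6. $\quad\mathcal W\leftarrow\mathcal W\cup\{\mathbf c\}$, stored as $(\mathbf a_{\mathbf c},b_{\mathbf c})$
7. **until** $b_{\mathbf c}-\mathbf a_{\mathbf c}^T\mathbf w-\xi\le\epsilon$
8. return $(\mathbf w,\xi)$

We call the left-hand side in Line 7 the *violation*. An iteration *fails* if its violation exceeds $\epsilon$.

**Theorem 2.** (Correctness) *The returned point satisfies $J(\mathbf w,\xi)\le J^*$, and $(\mathbf w,\xi+\epsilon)$ is feasible in OP2.*

*Proof.* Line 4 solves a relaxation of OP2, which gives the first claim. By Theorem 1, the test in Line 7 says that $L(\mathbf w)\le\xi+\epsilon$, which gives the second. $\square$

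**Lemma 1.** *If $|\mathcal W|$ is bounded by a constant, one iteration of Algorithm 1 costs $O(sn)$.*

*Proof.* Lines 5–7 cost $O(sn)$ in sparse arithmetic. For Line 4, let $q=|\mathcal W|$. Projecting $\mathbf w$ onto the span of the $q$ stored vectors preserves the constraints and does not increase $J$. After orthogonalizing these vectors in time $O(q^2N)$, we are left with a quadratic program with at most $q+1$ variables and $q+1$ constraints. Its cost depends on $q$ alone. For example, one can try each non-empty set of constraints as the set of tight ones, minimize $J$ under these equations by linear algebra, and keep the best feasible point. $\square$

**Lemma 2.** *On any instance of OP2 that satisfies (1), the number $T$ of failing iterations obeys*

$$T\ <\ \frac23\cdot\frac2\epsilon+\frac13\cdot\frac{8CR^2}{\epsilon^2}\ \le\ \max\left\{\frac2\epsilon,\ \frac{8CR^2}{\epsilon^2}\right\}.\tag{2}$$

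*Proof.* Suppose an iteration with solution $(\mathbf w,\xi)$ adds a constraint $(\mathbf a,b)$ with violation $g=b-\mathbf a^T\mathbf w-\xi>\epsilon$. Let $(\mathbf w+\mathbf d,\ \xi+e)$ be the next solution. Then

$$\mathbf w^T\mathbf d+Ce\ \ge\ 0\qquad\text{and}\qquad\mathbf a^T\mathbf d+e\ \ge\ g.\tag{3}$$

The first expression is the derivative of $J$ at the old solution in the direction of the new one. It is non-negative because the segment between them satisfies the old constraints, over which the old solution is optimal. The second inequality says that the new solution satisfies the new constraint.

For any $\eta>0$, the quantity $\Phi=J+\eta\xi$ therefore changes by

$$\Delta\Phi=(\mathbf w^T\mathbf d+Ce)+\eta\,(\mathbf a^T\mathbf d+e)+\tfrac12\|\mathbf d-\eta\mathbf a\|^2-\tfrac12\eta^2\|\mathbf a\|^2\ \ge\ \eta g-\tfrac12\eta^2R^2.\tag{4}$$

With $\eta=\epsilon/(2R^2)$, this exceeds $\frac34\eta\epsilon$.

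The point $(\mathbf 0,1)$ is always feasible. So every iterate has $J\le C$, hence $\xi\le1$, and hence $0\le\Phi\le C+\eta$. Thus $\frac34\eta\epsilon\,T<C+\eta$, which is (2). $\square$

The number $T$ is what the proof of Lemma 2 in [4] bounds by the same maximum. With the last, successful iteration included, the total is at most this maximum rounded up. The main theorem [4, Theorem 4] follows.

**Theorem 3.** (Time Complexity of Algorithm 1) *Fix $C>0$, $\epsilon>0$, and a bound on the $L_2$-norm of the feature vectors. On every sample of size $n$ and sparsity $s$ that respects this bound, Algorithm 1 runs in time $O(sn)$.*

*Proof.* By Lemma 2, the number of iterations and the size of $\mathcal W$ are bounded in terms of $C$, $\epsilon$, and $R$. Apply Lemma 1. $\square$

Without slack, the computation in Lemma 2 is the familiar Perceptron-style argument that each violated constraint raises $\|\mathbf w\|^2$ by a fixed amount (see e.g. [9]). Chung et al. [2] give such an analysis for a related cutting-plane method, which they study with and without slack. The first inequality in (3) is the standard optimality condition. What we believe to be new is the term $\eta\xi$ in the potential. It supplies the $\eta e$ needed to insert the second inequality of (3) whole, so there is no need to ask how the repair is divided between $\mathbf d$ and $e$.

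### 3.2 Ordinal Regression

Theorem 2 and Lemma 2 already cover ordinal regression. It remains to compute the new constraint without listing all pairs.

Put $p_i=\mathbf w^T\mathbf x_i$. Line 5 selects $(i,j)\in\mathcal P$ exactly when $p_i-1<p_j$. Let $c_i^+$ and $c_i^-$ count the selected pairs that have $i$ as first and as second entry, respectively. Then

$$\mathbf a_{\mathbf c}=\frac1m\sum_{i=1}^n(c_i^+-c_i^-)\,\mathbf x_i,\qquad b_{\mathbf c}=\frac1m\sum_{i=1}^n c_i^+.\tag{5}$$

**Algorithm 2** (from [4]) for ordinal regression. Run Algorithm 1 with Line 5 replaced by the following steps.

- Sort the examples by $p_i$, and set $\mathbf c^+\leftarrow\mathbf 0$, $\mathbf c^-\leftarrow\mathbf 0$.
- For $r=2,\dots,K$:
  - Merge the lists $A=(p_i-1:y_i=r)$ and $B=(p_j:y_j<r)$ in increasing order, with $B$ first in ties.
  - For each $i$ in $A$, add to $c_i^+$ the number of later entries from $B$.
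  - For each $j$ in $B$, add to $c_j^-$ the number of earlier entries from $A$.
- Compute $(\mathbf a_{\mathbf c},b_{\mathbf c})$ by (5).

This is the scan of [4], written as a merge. (Line 14 of the pseudocode there is off by one from the count in its correctness proof. We follow the proof.)

**Lemma 3.** *Algorithm 2 produces the constraint specified in Line 5. If $|\mathcal W|$ is bounded by a constant, one iteration costs $O(sn+n\log n+Kn)$.*

*Proof.* A pair $(i,j)\in\mathcal P$ has $i$ in $A$ and $j$ in $B$ in exactly one round, namely $r=y_i$. In that round, $i$ precedes $j$ if and only if $p_i-1<p_j$. So the counts are correct. The scores and (5) cost $O(sn)$, the sort costs $O(n\log n)$, and each round costs $O(n)$ using running counts. The number $m$ is obtained from the sizes of the ranks. Line 4 is handled as in Lemma 1. $\square$

**Theorem 4.** (Time Complexity of Algorithm 2) *Fix $C>0$, $\epsilon>0$, the set of ranks, and a bound on the $L_2$-norm of the feature vectors. Then Algorithm 2 returns a point with the guarantees of Theorem 2 in time $O(sn+n\log n)$, and hence in time $O(sn\log n)$.*

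*Proof.* Combine Theorem 2 with Lemmas 2 and 3. $\square$

This is Theorem 6 of [4], where the number of ranks is also treated as a constant. Airola et al. [1] show how to avoid the term $Kn$ with a different counting routine.

## 4. DISCUSSION

### 4.1 What Does the Proof Save?

The dual proof [4, 15] forms the dual program, uses strong duality, constructs an ascent direction, and maximizes a quadratic along it. The step may have to be truncated to remain feasible, which leads to the two cases in the gain $\min\{C\epsilon/2,\ \epsilon^2/(8R^2)\}$. Displays (3) and (4) replace all of this.

Among the primal analyses, the closest is that of Liao and Zheng [12], which builds on [11, 10] and uses a stopping test of the same form as Line 7. In our notation, it has four steps.

1. The objective grows by at least $\frac12\|\mathbf d\|^2$ [12, Lemma 2].
2. The violation is at most $O(R)$ times the length of the preceding step, because the loss is Lipschitz and the preceding cut is tangent to it [12, Lemma 3].
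3. The resulting nonlinear recurrence for $J^*-J$ is solved.
4. The rate is transferred to the violation over a dyadic window of iterations.

For a bound of order $1/\epsilon^2$, one can skip steps 3 and 4 and simply sum what steps 1 and 2 give. This is the shortest proof we can extract from earlier work, so it is the fair baseline. Our proof shares step 1, which is equivalent to the first inequality in (3). It does without step 2, and uses in its place only that the next iterate is feasible. Against this baseline the saving in length is modest. The main saving is that the loss function, its Lipschitz constant, the tangency of the cut, and the separate treatment of the first iteration all disappear.

### 4.2 Must the Most Violated Constraint Be Used?

No. Like the dual proof in [4], the proof of Lemma 2 holds for any rule that adds a constraint violated by more than $\epsilon$.

Step 2 above is false in this generality. Let $\epsilon<1$ and $m=\lceil1/\epsilon\rceil-1$, and let all $\mathbf z_k$ be zero. Add the constraints $\xi\ge1/m,\ \xi\ge2/m,\ \dots,\ \xi\ge1$ in this order. Each is violated by $1/m>\epsilon$ when it is added, although $\mathbf w$ never moves. So our argument is not a rearrangement of the bundle argument. The example also shows that, for such rules, a term of order $1/\epsilon$ in (2) is necessary however small $CR^2$ is.

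### 4.3 Does the Identity Give the $O(1/\epsilon)$ Rate?

Theorems 3 and 4 do not need this rate, which is known from [13, 5, 14]. It nevertheless follows from (4) by one summation. We weight iteration $t$ by $t$, a device familiar from subgradient methods [8].

**Theorem 5.** *For $0<\epsilon<1$, Algorithms 1 and 2 perform fewer than $(4+8CR^2)/\epsilon$ iterations in total.*

*Proof.* The first iteration has violation $1$, so it fails. Suppose iterations $1,\dots,T$ fail. Let $(\mathbf w_t,\xi_t)$ be the solution in iteration $t$, let $g_t$ be its violation, and put $D_t=(J^*-J(\mathbf w_t,\xi_t))/C$. Line 4 solves a relaxation of OP2, and $(\mathbf w_t,\xi_t+g_t)$ is feasible in OP2 by Theorem 1. Hence $0\le D_t\le g_t$.

Apply (4) with $\eta=4C/(t+1)$ and multiply by $t/\eta$:

$$t\,g_t\ \le\ \frac{t(t+1)}4\,(D_t-D_{t+1})+t\,(\xi_{t+1}-\xi_t)+2CR^2.$$

Sum over $t=1,\dots,T$. The first terms on the right add up to

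$$\frac12\sum_{t=1}^T tD_t-\frac{T(T+1)}4D_{T+1}\ \le\ \frac12\sum_{t=1}^T t\,g_t,$$

and the second terms add up to $T\xi_{T+1}-\sum_{t=1}^T\xi_t\le T$. Therefore

$$\frac{\epsilon\,T(T+1)}4\ <\ \frac12\sum_{t=1}^T t\,g_t\ \le\ T\,(1+2CR^2),$$

which gives $T+1<(4+8CR^2)/\epsilon$. $\square$

## 5. CONCLUSIONS

The constant iteration count of the Cutting-Plane Algorithm rests on two facts: the old solution was optimal, and the new solution is feasible. Once the slack is priced slightly above $C$, completing a square turns these facts into a fixed gain per iteration. This proves the $O(sn)$ and $O(sn\log n)$ bounds with the original iteration constant. Since the argument uses only (1), it applies to any quadratic program of the form OP2 with such bounded constraints, whatever loss they encode.

## 6. REFERENCES

[1] A. Airola, T. Pahikkala, and T. Salakoski. Training linear ranking SVMs in linearithmic time using red-black trees. *Pattern Recognition Letters*, 32, 2011. arXiv:1005.0928.

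[2] S. Chung, U. Cohen, H. Sompolinsky, and D. D. Lee. Learning data manifolds with a cutting plane method. *Neural Computation*, 30, 2018. arXiv:1705.09944.

[3] R. Herbrich, T. Graepel, and K. Obermayer. Large margin rank boundaries for ordinal regression. In *Advances in Large Margin Classifiers*, pages 115–132. MIT Press, 2000.

[4] T. Joachims. Training linear SVMs in linear time. In *ACM SIGKDD International Conference on Knowledge Discovery and Data Mining (KDD)*, 2006.

[5] T. Joachims, T. Finley, and C.-N. J. Yu. Cutting-plane training of structural SVMs. *Machine Learning*, 77(1):27–59, 2009.

[6] J. Kelley. The cutting-plane method for solving convex programs. *Journal of the Society for Industrial and Applied Mathematics*, 8:703–712, 1960.

[7] S. Lacoste-Julien, M. Jaggi, M. Schmidt, and P. Pletscher. Block-coordinate Frank-Wolfe optimization for structural SVMs. In *International Conference on Machine Learning (ICML)*, 2013.

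[8] S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

[9] Y. Li and P. M. Long. The relaxed online maximum margin algorithm. *Machine Learning*, 46:361–387, 2002.

[10] J. Liang and Y. Chen. Proximal oracles for optimization and sampling. arXiv:2404.02239, 2024.

[11] J. Liang and R. D. C. Monteiro. A proximal bundle variant with optimal iteration-complexity for a large range of prox stepsizes. *SIAM Journal on Optimization*, 31, 2021. arXiv:2003.11457.

[12] F.-Y. Liao and Y. Zheng. Revisiting proximal bundle methods: Improved rates under Hölder smoothness. arXiv:2609.15806, 2026.

[13] A. J. Smola, S. V. N. Vishwanathan, and Q. V. Le. Bundle methods for machine learning. In *Advances in Neural Information Processing Systems (NIPS)*, pages 1377–1384, 2007.

[14] C. H. Teo, S. V. N. Vishwanathan, A. J. Smola, and Q. V. Le. Bundle methods for regularized risk minimization. *Journal of Machine Learning Research*, 11:311–365, 2010.

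[15] I. Tsochantaridis, T. Joachims, T. Hofmann, and Y. Altun. Large margin methods for structured and interdependent output variables. *Journal of Machine Learning Research*, 6:1453–1484, 2005.
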